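# On the Best Case Complexity of Potential Reduction Algorithms with Separate Primal and Dual Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas and Luo constructed linear programs on which potential reduction algorithms need $\Omega(\sqrt n\,L)$ iterations. We show that no special construction is needed. Consider any linear program with strictly feasible primal and dual solutions and a nontrivial optimal partition $(B,N)$. Consider any algorithm that reduces the primal-dual potential function with parameter $q>n$ by exact line searches, each in either the primal or the dual space. The directions are arbitrary and may even depend on the optimal solution. We prove that, as $\epsilon\to0$, the least possible number of iterations per unit of $\log(1/\epsilon)$ is
$$\frac{2|B||N|}{n(q-n)}$$
to within an additive error of 1. For the self-dual embedding of *any* linear program and $q=n+\sqrt n$, this number is $\sqrt n/2$.

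The lower bound has an explicit nonasymptotic form. With smaller constants, it also covers the dual steps of Ye and of Freund, and Armijo searches with a fixed fraction-to-the-boundary rule. The asymptotic formula extends to strictly complementary semidefinite programs.

## 1 Introduction

The potential reduction algorithms of Ye [15], Freund [7], and Gonzaga and Todd [8] solve
$$\text{minimize } c'x\quad\text{subject to } Ax=b,\ x\ge0$$
in $O(\sqrt n\,L)$ iterations, where $A$ is $m\times n$ and $L$ is the input size. Each iteration changes either the primal or the dual solution and lowers a potential function with parameter $q=n+\sqrt n$.

Bertsimas and Luo [3] gave one family of programs on which this bound is tight for fixed steps, and another on which it is tight for Ye's algorithm with line searches. Their journal version [4] treats line searches for several algorithms, on examples with network structure. They traced the factor $\sqrt n$ to the norms used in the two kinds of steps, and contrasted their examples with the much better behavior seen in practice. This suggests three questions.

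1. *Are the hard linear programs exceptional?*
2. *Would better search directions, or a different norm, remove the factor $\sqrt n$?*
3. *What is the least number of line searches that a given linear program requires?*

Most lower bounds for interior point algorithms concern constructed families. Examples are those of Powell [11] for Karmarkar's algorithm, Todd and Ye [14] for long-step primal-dual algorithms, and Deza, Nematollahi and Terlaky [6] and Allamigeon et al. [1] for path following.

Two earlier bounds apply to individual instances. Nesterov and Todd [10] bound the number of short steps by a Riemannian distance. We borrow their idea of measuring the distance that must be traveled, but our steps need not be short. The straight line complexity of [2] allows long steps, but stays bounded on a fixed program as $\epsilon\to0$. Also closely related is a negative result of Gonzaga and Todd [8] on the order of convergence of algorithms that take either primal or dual steps. Our concern is the rate and its dependence on the instance.

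We answer the three questions for algorithms with separate primal and dual steps. Let $T$ be the logarithm of the factor by which the duality gap is to be reduced.

- With $q=n+\sqrt n$ and a central starting point, Ye's algorithm needs at least $\frac{\sqrt n}{3}(T-\log 2)$ iterations on every linear program or on its dual, whatever primal steps it takes (Theorem 1).
- With exact line searches in arbitrary directions, the least number of iterations on a program with nontrivial optimal partition $(B,N)$ is $\big(\frac{2|B||N|}{n(q-n)}\pm1+o(1)\big)T$ as $T\to\infty$ (Theorems 3 and 4). This is the main result. It needs no nondegeneracy assumption and no restriction to a neighborhood of the central path.
- On the self-dual embedding of any integer linear program, with $q=n+\sqrt n$ and the usual start, that least number lies between $\frac{\sqrt n}{2}(T-3L)-T-O(\log n)$ and $\frac{\sqrt n+1}{2}T+2$ (Corollary 2).

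Section 2 describes the algorithms. Section 3 treats Ye's algorithm, Section 4 proves the general lower bound, and Section 5 shows that it is attained. Section 6 extends the result to semidefinite programming, and Section 7 discusses its limits.

We write $e$ for the vector of ones, a prime for transposition, $X=\mathrm{diag}(x)$, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural. Logarithms and quotients of vectors are taken coordinatewise, and $\mathrm{avg}_J$ is the average over the indices in $J$. The size $L$ is as defined in [3]. In particular, $2^L$ is at least $n$ times the largest absolute subdeterminant of $A$.

## 2 The Potential Reduction Algorithms

We consider
$$(P)\ \ \min\{c'x: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b'y: A'y+s=c,\ s\ge0\}.$$
We assume that $A$ has full row rank and that a feasible pair $x^0,s^0>0$ is given. Any two feasible pairs satisfy $(x-\tilde x)'(s-\tilde s)=0$. Hence, for an optimal pair $(x^*,s^*)$,
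$$x's=x's^*+(x^*)'s. \tag{1}$$
The two terms are the primal and the dual objective errors.

The central path consists of the feasible pairs with $x_j(\mu)s_j(\mu)=\mu$ for all $j$. We use the following standard facts [12]. The errors $p(\mu)=x(\mu)'s^*$ and $d(\mu)=(x^*)'s(\mu)$ are nondecreasing in $\mu$. As $\mu\to0$, the path converges to a strictly complementary optimal pair. All such pairs have the same supports $B=\{j:x_j^*>0\}$ and $N=\{j:s^*_j>0\}$. We call this partition *nontrivial* if both sets are nonempty, and put
$$h=\frac{|B||N|}{n}.$$
For a nondegenerate program, $h=m(n-m)/n$.

Fix $q=n+\nu$ with $\nu>0$. The potential function [13] is
$$G(x,s)=q\log x's-\sum_j\log x_j-\sum_j\log s_j .$$
Let $\psi(t)=t-1-\log t\ge 0$. For a positive vector $r$, define
$$\Lambda(r)=n\log\frac{e'r}{n}-\sum_j\log r_j=\min_{\lambda>0}\sum_j\psi(\lambda r_j). \tag{2}$$
The quantity $\Psi(x,s)=\Lambda(Xs)$ vanishes exactly on the central path, and
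$$G(x,s)=\nu\log x's+\Psi(x,s)+n\log n. \tag{3}$$

**Definition 1.** *A run is a sequence of strictly feasible pairs $(x^k,s^k)$, $k=0,\dots,K$, in which each step changes only $x$ (a primal step) or only $s$ (a dual step). It reaches $\epsilon$ if $(x^K)'s^K\le\epsilon$.*

We denote the numbers of primal and dual steps by $K_P$ and $K_D$. Throughout, $0<\epsilon<(x^0)'s^0$, and
$$T=\log\frac{(x^0)'s^0}{\epsilon},\qquad \mu_0=\frac{(x^0)'s^0}{n},\qquad \Psi_k=\Psi(x^k,s^k).$$

**Algorithm $\mathcal A$** (Ye [15]) has a threshold $\gamma$, which we assume is at most $1/3$. Let $u(\Delta)$ be the projection of $\frac q\Delta Xs-e$ onto the null space of $AX$, and set $\Delta=x's$ and $u=u(\Delta)$. If $\|u\|\ge\gamma$, the algorithm takes the primal step $x^+=x-\alpha Xu/\|u\|$, with $\alpha$ fixed or found by a line search. Otherwise it takes the dual step
$$s^+=\frac{\Delta}{q}X^{-1}(e+u(\Delta)). \tag{4}$$

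Freund's variant uses (4) with a value $\Delta\in(0,x's]$ for which $\|u(\Delta)\|=\gamma$. Gonzaga and Todd use scaled projected gradient steps in both spaces. For $\nu=\sqrt n$ and suitable constants, such as $\gamma=0.22$ and $\alpha=1/6$ in Algorithm $\mathcal A$, these algorithms lower $G$ by a constant per step, with or without exact line searches. By (3), they reach $\epsilon$ in $O(\sqrt n\,T+\Psi_0+1)$ steps.

A standard way to obtain a starting point is the self-dual embedding [16], [12]. It reduces any linear program to one of the form
$$(SD)\qquad \min\{a'\xi:\ -Q\xi+\sigma=a,\ x=(\xi,\sigma)\ge0\},\qquad Q'=-Q,\quad a=e-Qe.$$
The matrix $Q$ is integral if the original data are. When discussing $(SD)$, we let $n$ and $L$ refer to $(SD)$ itself.

The dual slacks of $(SD)$ are the vectors $(a+Q\eta,\eta)\ge0$, with objective value $-a'\eta$. Exchanging the two halves of a vector therefore maps primal solutions to dual solutions with the same objective error. Consequently,
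$$|B|=|N|=n/2,\qquad h=n/4,\qquad p(\mu)=d(\mu)=n\mu/2. \tag{5}$$
We always start $(SD)$ at $x^0=s^0=e$, the central pair with $\mu_0=1$.

## 3 On the complexity of Algorithm $\mathcal A$ on an arbitrary linear program

Proposition 3 of [3] bounds the effect of a dual step on the duality gap. A special example is then needed to control the primal steps. We follow the dual barrier instead, which primal steps cannot change.

**Proposition 1.** *Each dual step of Algorithm $\mathcal A$ satisfies $\sum_j\log(s_j/s_j^+)\le\nu+\sqrt n/2$.*

**Proof.** By (4) and the arithmetic-geometric mean inequality,
$$\sum_j\log\frac{s_j}{s_j^+}=\sum_j\log\frac{q\,x_js_j}{x's}-\sum_j\log(1+u_j)\le n\log\frac qn+\frac{\|u\|_1}{1-\gamma}.$$
The first term is at most $\nu$. The second is at most $\gamma\sqrt n/(1-\gamma)\le\sqrt n/2$. □

Applying Algorithm $\mathcal A$ to $(D)$ means exchanging the roles of $x$ and $s$.

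**Theorem 1.** *Apply Algorithm $\mathcal A$ to $(P)$ and to $(D)$ from the same pair, with arbitrary strictly feasible steps in place of its primal steps. If the two runs reach $\epsilon$ in $K$ and $\tilde K$ steps, then*
$$K+\tilde K\ \ge\ \frac{n(T-\log2)-\Psi_0}{\nu+\sqrt n/2}.$$

**Proof.** Take the final $s$ of the first run and the final $x$ of the second. Each has objective error at most $\epsilon$, so $x's\le2\epsilon$ by (1). Thus $\sum_j\log x_js_j\le n\log(2\epsilon/n)$. On the other hand, Proposition 1 gives
$$\sum_j\log x_js_j\ \ge\ n\log\mu_0-\Psi_0-(K+\tilde K)(\nu+\sqrt n/2).$$
Comparing the two bounds proves the theorem. □

**Corollary 1.** *For $q=n+\sqrt n$ and any line search, Algorithm $\mathcal A$ needs at least $\frac{\sqrt n}{3}\log\frac{n}{2\epsilon}$ iterations on every program $(SD)$.*

**Proof.** Exchanging halves turns a run on $(P)$ into a run on $(D)$ of the same length. □

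For the stopping rule $\epsilon=2^{-2L}$ of [3], this is $\Omega(\sqrt n\,L)$. The argument depends on the formula for Ye's dual step. The next section removes that dependence.

## 4 On the complexity of line searches in arbitrary directions

The proof has three parts.

1. A line search that changes the *proportions* among the coordinates of $x$, or of $s$, must lower $G$ by roughly the square of that change.
2. By (3), the total decrease available while the gap falls by a factor $e^T$ is only $\nu T+\Psi_0$.
3. The proportions must change by a prescribed total amount, because the coordinates in $B$ and in $N$ separate.

Together these force the change to be spread over many steps.

To measure a change of proportions, let $\varphi(t)=t^2/(2+|t|)$, and for $z\in\mathbb R^n$ define
$$M(z)=\min_{t\in\mathbb R}\sum_j\varphi(z_j-t),\qquad V(z)=\min_{t\in\mathbb R}\sum_j(z_j-t)^2,\qquad \mathrm{osc}(z)=\max_jz_j-\min_jz_j .$$
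The function $\varphi$ is even and convex. So $M$ is even, convex, and unchanged when a multiple of $e$ is added to its argument.

**Proposition 2.**

*a) $M(\log r)\le\Lambda(r)$ for every $r>0$.*

*b) $M(z+\tilde z)\le2M(z)+2M(\tilde z)$.*

*c) If $z^1+\dots+z^k=v$, then $\displaystyle\sum_{i=1}^kM(z^i)\ge\frac{V(v)}{2k+\mathrm{osc}(v)}$.*

**Proof.** a) By (2), it suffices to show that $e^t-1-t\ge\varphi(t)$. For $t\ge0$ the left side is at least $t^2/2$. For $t<0$ the claim is equivalent to the elementary inequality $e^{-|t|}\ge(2-|t|)/(2+|t|)$.

b) Convexity gives $M(z+\tilde z)\le\frac12M(2z)+\frac12M(2\tilde z)$, and $\varphi(2t)\le4\varphi(t)$.

c) By convexity,
$$\sum_iM(z^i)\ \ge\ kM(v/k)=\min_t\sum_j\frac{(v_j-t)^2}{2k+|v_j-t|}.$$
The minimizing $t$ lies between $\min_jv_j$ and $\max_jv_j$, so every denominator is at most $2k+\mathrm{osc}(v)$. □

**Definition 2.** *Let $0<\beta\le1$. A primal step is $\beta$-dissipative if*
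$$G(x,s)-G(x^+,s)\ \ge\ \beta\,M(\log(x/x^+)).$$
*The definition for dual steps is symmetric.*

The usual step rules all have this property.

**Proposition 3.** *Parts (a) and (b) hold for any direction, and also with $x$ and $s$ exchanged.*

*a) A step that does not overshoot, meaning that $\nabla_xG(x^+,s)'(x^+-x)\le0$, is 1-dissipative. This includes every exact line search.*

*b) Let $\theta,f\in(0,1)$ and $\zeta=-\nabla_xG(x,s)'(x^+-x)\ge0$. A step that lowers $G$ by at least $\theta\zeta$ and has $x^+\ge fx$ is $\theta f$-dissipative.*

*c) The fixed primal step of Algorithm $\mathcal A$ is 1-dissipative if $0<\alpha\le\gamma/(1+\gamma)$.*

*d) If $\nu\ge\sqrt n$, the dual steps of Ye and of Freund are $\frac12$-dissipative.*

**Proof.** Let $\delta$ be the decrease of $G$. Concavity of the logarithm gives $n\log(e'r/n)\le q\log((\nu+e'r)/q)$. Hence
$$\Lambda(r)\le q\log\frac{\nu+e'r}{q}-\sum_j\log r_j\qquad\text{for all } r>0. \tag{6}$$

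a) Put $r=x/x^+$ and $R=x's/(x^+)'s$. Then
$$\nabla_xG(x^+,s)'(x^+-x)=q(1-R)-\sum_j(1-r_j)=\nu+e'r-qR .$$
The hypothesis therefore says that $R\ge(\nu+e'r)/q$. By (6) and Proposition 2(a),
$$\delta=q\log R-\sum_j\log r_j\ge\Lambda(r)\ge M(\log r).$$

b) Now put $r=x^+/x$ and $R=(x^+)'s/x's\ge f$. Then $\zeta=\nu+e'r-qR$ and $\delta=\sum_j\log r_j-q\log R\ge0$. By (6),
$$M(\log r)\le\Lambda(r)\le q\log\Big(1+\frac{\zeta}{qR}\Big)-\delta\le\frac\zeta R\le\frac{\delta}{\theta f}.$$

c) Let $w=u/\|u\|$. The derivative of $G(x-\alpha Xw,s)$ at $\alpha=0$ is $-\|u\|\le-\gamma$. The gap term is concave in $\alpha$. Between $0$ and $\alpha$, the derivative of the barrier term grows by
$$\sum_j\frac{\alpha w_j^2}{1-\alpha w_j}\le\frac{\alpha}{1-\alpha}\le\gamma.$$
So the step does not overshoot, and (a) applies.

d) We begin with the usual estimates of [7], [15]. Write $u=u(\Delta)$, so that $\|u\|\le\gamma\le1/3$. By (2) and (4),
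$$\Psi(x,s^+)\le\sum_j\psi(1+u_j)\le\frac{\gamma^2}{2(1-\gamma)}\le\frac1{12}.$$
Also $x's^+\le x's\,(n+\gamma\sqrt n)/q$, so
$$\nu\log\frac{x's}{x's^+}\ge\frac{\nu(\nu-\gamma\sqrt n)}{q}\ge\frac{2\nu^2}{3q}\ge\frac13 .$$
Thus $\delta\ge\Psi(x,s)+\frac14$ by (3). Since $\log(s/s^+)=\log(Xs)-\log(Xs^+)$, Proposition 2(a,b) gives
$$M(\log(s/s^+))\le2\Psi(x,s)+2\Psi(x,s^+)\le2\delta. \qquad\Box$$

A run may end far from the central path. The next proposition shows that the unspent potential $\Psi_K$ then pays for the remaining distance to the path.

**Proposition 4.**

*a) If $(x,s)$ is strictly feasible and $\mu=x's/n$, then*
$$M(\log(x/x(\mu)))+M(\log(s/s(\mu)))\le\Psi(x,s).$$

*b) If $\mu\le\mu_0$ and $v=\log(x(\mu_0)/x(\mu))$, then $\mathrm{osc}(v)\le\log(\mu_0/\mu)+2\log 2n$.*

**Proof.** a) Orthogonality gives $x's(\mu)+x(\mu)'s=2n\mu$, that is,
$$\sum_j\frac{x_j}{x_j(\mu)}+\sum_j\frac{s_j}{s_j(\mu)}=2n.$$
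Therefore
$$\sum_j\psi\Big(\frac{x_j}{x_j(\mu)}\Big)+\sum_j\psi\Big(\frac{s_j}{s_j(\mu)}\Big)=-\sum_j\log\frac{x_js_j}{\mu}=\Psi(x,s).$$
Now apply (2) and Proposition 2(a).

b) In the same way,
$$\sum_j\frac{x_j(\mu)}{x_j(\mu_0)}+\sum_j\frac{s_j(\mu)}{s_j(\mu_0)}=n\Big(1+\frac\mu{\mu_0}\Big)\le2n .$$
Each term is at most $2n$. This gives $-\log2n\le v_j\le\log(\mu_0/\mu)+\log2n$. □

We can now state a bound that holds for every program at every accuracy.

**Theorem 2.** *Consider a run with final gap $n\mu<n\mu_0$. Put $\tau=\log(\mu_0/\mu)$ and $v=\log(x(\mu_0)/x(\mu))$.*

*a) If all steps are $\beta$-dissipative, then*
$$K\ \ge\ \frac{2\beta V(v)}{\nu\tau+2\Psi_0}-\tau-2\log2n-4 .$$

*b) If the dual steps are $\beta$-dissipative and the primal steps merely do not increase $G$, then*
$$K_D\ \ge\ \frac{\beta V(v)}{2(\nu\tau+2\Psi_0)}-\frac\tau2-\log2n-2 .$$

**Proof.** Form the primal chain
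$$x(\mu_0)\to x^0\to\dots\to x^K\to x(\mu),$$
omitting the dual steps. It has $K_P+2$ links. To each link attach the logarithm of the old vector divided by the new one. These vectors add up to $v$. The corresponding dual chain has $K_D+2$ links. Its vectors add up to $\tau e-v$, which has the same $V$ and the same oscillation as $v$.

a) By (3), the steps of the run lower $G$ by $\nu\tau+\Psi_0-\Psi_K$ in total. By Proposition 4(a), the values of $M$ on the two first links add up to at most $\Psi_0$, and on the two last links to at most $\Psi_K$. Hence the sum of $\beta M$ over all links is at most $\nu\tau+2\Psi_0$. Applying Proposition 2(c) to each chain,
$$\nu\tau+2\Psi_0\ \ge\ \frac{\beta V(v)}{2K_P+4+\mathrm{osc}(v)}+\frac{\beta V(v)}{2K_D+4+\mathrm{osc}(v)}\ \ge\ \frac{2\beta V(v)}{K+4+\mathrm{osc}(v)} .$$
Proposition 4(b) completes the proof of (a).

b) The same budget bounds the sum of $\beta M$ over the dual chain alone. So $\nu\tau+2\Psi_0\ge\beta V(v)/(2K_D+4+\mathrm{osc}(v))$, and Proposition 4(b) applies again. □

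It remains to bound $V(v)$. Suppose that the partition is nontrivial, fix any strictly complementary optimal pair, and define
$$\kappa=\log\frac n{4h}+\mathrm{avg}_B\log\frac{x_j(\mu_0)}{x_j^*}+\mathrm{avg}_N\log\frac{s_j(\mu_0)}{s_j^*}.$$
This number depends on geometric means of the optimal coordinates, rather than on the smallest one.

**Proposition 5.** *We have $\kappa\ge0$. In the notation of Theorem 2, $V(v)\ge h(\tau-\kappa)^2$ whenever $\tau\ge\kappa$.*

**Proof.** Let $\ell_N=\mathrm{avg}_N\log(s_j^*x_j(\mu))$ and $\ell_B=\mathrm{avg}_B\log(x_j^*s_j(\mu))$. By (1) and the arithmetic-geometric mean inequality,
$$n\mu\ \ge\ |N|e^{\ell_N}+|B|e^{\ell_B}\ \ge\ 2\sqrt{nh}\;e^{(\ell_N+\ell_B)/2}.$$
So $\ell_N+\ell_B\le2\log\mu+\log(n/4h)$. The central path equations give
$$\mathrm{avg}_N\,v=\log\mu_0-\ell_N-\mathrm{avg}_N\log\frac{s_j(\mu_0)}{s_j^*},\qquad \mathrm{avg}_B\,v=\ell_B-\log\mu+\mathrm{avg}_B\log\frac{x_j(\mu_0)}{x_j^*}.$$
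Subtracting, we obtain $\mathrm{avg}_N\,v-\mathrm{avg}_B\,v\ge\tau-\kappa$. This calculation is also valid at $\mu=\mu_0$, where it gives $\kappa\ge0$.

Replacing $v$ by its average on each of $B$ and $N$ cannot increase $V$. Hence
$$V(v)\ge h\,(\mathrm{avg}_N\,v-\mathrm{avg}_B\,v)^2, \tag{7}$$
and the claim follows. □

**Theorem 3.** *Suppose that the optimal partition is nontrivial, and let $T_0=2\kappa+2\Psi_0/\nu$. Every run of $\beta$-dissipative steps that reaches $\epsilon$ satisfies*
$$K\ \ge\ \frac{2\beta\,|B||N|}{n(q-n)}\,(T-T_0)-T-2\log2n-4 .$$
*Under the weaker hypothesis of Theorem 2(b),*
$$K_D\ \ge\ \frac{\beta\,|B||N|}{2n(q-n)}\,(T-T_0)-\frac T2-\log2n-2 .$$

**Proof.** We claim that
$$\frac{V(v)}{\nu\tau+2\Psi_0}\ge\frac h\nu(\tau-T_0).$$
For $\tau\le\kappa$ the right side is not positive. For $\tau>\kappa$, use Proposition 5 and the identity
$$(\tau-\kappa)^2=(\tau+2\Psi_0/\nu)(\tau-T_0)+(\kappa+2\Psi_0/\nu)^2 .$$
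Theorem 2 now gives both bounds with $\tau$ in place of $T$.

Each bound is affine in $\tau$, and $\tau\ge T$. If its slope is nonnegative, we may replace $\tau$ by $T$. Otherwise the asserted bound is negative and holds trivially. □

By Proposition 3, Theorem 3 applies to all three algorithms of Section 2 with exact line searches. We may take $\beta=1$ for Gonzaga and Todd, and $\beta=\frac12$ for Ye and for Freund when $\nu\ge\sqrt n$.

## 5 On the tightness of the bound for every linear program

Let **Algorithm $\mathcal B$** alternately minimize $G$ over all feasible $x$ and over all feasible $s$. Each of its steps is an exact line search in the direction of the minimizer. We use it only as a benchmark and ignore the cost of finding these directions.

**Proposition 6.** *If the partition is nontrivial, Algorithm $\mathcal B$ is well defined. Put $\lambda_k=(x^k)'s^k/q$ for $k\ge1$. Then, for $k\ge2$,*
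$$\begin{aligned} d(\lambda_{k-1})&=d(\lambda_k)+\nu\lambda_k&&\text{if step $k$ is primal},\\ p(\lambda_{k-1})&=p(\lambda_k)+\nu\lambda_k&&\text{if step $k$ is dual}.\end{aligned} \tag{8}$$
*For a central start, (8) also holds for $k=1$ with $\lambda_0=\mu_0$.*

**Proof.** Fix $s>0$. By (1), $x's\ge(x^*)'s>0$ for all feasible $x$. By (3), both $x's$ and $\Psi$ are then bounded above on a sublevel set of $G(\cdot,s)$. This confines each $x_js_j$ to a compact subinterval of $(0,\infty)$, so a minimizer exists.

At a minimizer, $qs/(x's)-X^{-1}e$ lies in the row space of $A$. With $\lambda=x's/q$, the vector $\lambda X^{-1}e$ is therefore a feasible dual slack, which means that $x=x(\lambda)$. Dual steps are symmetric.

After a primal step $k\ge2$, the current pair is thus $(x(\lambda_k),s(\lambda_{k-1}))$. The same holds for $k=1$ from a central start. By (1), $q\lambda_k=p(\lambda_k)+d(\lambda_{k-1})$. Subtracting $n\lambda_k=p(\lambda_k)+d(\lambda_k)$ gives the first line of (8). The second line is symmetric. □

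**Theorem 4.** *On every program with a nontrivial partition, and from every strictly feasible start, the number $K$ of steps that Algorithm $\mathcal B$ takes to reach $\epsilon$ satisfies*
$$\lim_{\epsilon\to0}\frac KT=\frac{2}{\log(1+\nu/|B|)+\log(1+\nu/|N|)}\ \le\ \frac{2|B||N|}{n(q-n)}+1 .$$

**Proof.** The functions $p$ and $d$ are nondecreasing and add up to $n\mu$. So (8) implies $\lambda_k<\lambda_{k-1}$ and $n(\lambda_{k-1}-\lambda_k)\ge\nu\lambda_k$. Hence $\lambda_k\to0$.

Take $(x^*,s^*)$ to be the limit of the central path. Then
$$\frac{p(\mu)}\mu=\sum_{j\in N}\frac{s_j^*}{s_j(\mu)}\to|N|,\qquad \frac{d(\mu)}{\mu}=\sum_{j\in B}\frac{x_j^*}{x_j(\mu)}\to|B| .$$
By (8), the ratio $\lambda_{k-1}/\lambda_k$ tends to $1+\nu/|B|$ along the primal steps and to $1+\nu/|N|$ along the dual steps. This proves the formula for the limit.

Since $1/|B|+1/|N|=1/h$, the denominator is at least $\log(1+\nu/h)\ge2\nu/(2h+\nu)$. This gives the inequality. □

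Theorem 3 with $\beta=1$ and Theorem 4 place the best asymptotic value of $K/T$ between $2h/\nu-1$ and $2h/\nu+1$. For self-dual programs both bounds are explicit.

**Corollary 2.** *Consider any program $(SD)$ with integer data. Every run of $\beta$-dissipative steps that reaches $\epsilon$ satisfies*
$$K\ \ge\ \frac{\beta n}{2\nu}(T-3L)-T-2\log2n-4 .$$
*Algorithm $\mathcal B$ reaches $\epsilon$ in at most $\big(\frac n{2\nu}+\frac12\big)T+2$ steps.*

**Proof.** The primal optimal face is bounded because $s^0>0$. For each $j\in B$, choose an optimal vertex with $x_j>0$. By Cramer's rule, this coordinate is at least $n2^{-L}$. The average $x^*$ of these vertices has $x_j^*\ge2^{-L}$ on $B$. Obtain $s^*$ by exchanging the halves of $x^*$. By (5), $\kappa\le2L\log2$. Since $\Psi_0=0$, we get $T_0\le3L$, and Theorem 3 gives the lower bound.

By (5) and (8), Algorithm $\mathcal B$ has exactly $\lambda_k=(1+2\nu/n)^{-k}$. Its gap $q\lambda_k$ is therefore at most $n(1+2\nu/n)^{-(k-1)}$. The upper bound follows from $1/\log(1+t)\le1/t+1/2$. □

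In particular, take $q=n+\sqrt n$ and $\epsilon=2^{-5L}$. With exact line searches, the three algorithms of Section 2 take $\Theta(\sqrt n\,L)$ iterations on the embedding of every linear program with integer data and $n$ sufficiently large. The implied constants are absolute.

## 6 On semidefinite programs

For a linear program, a rounding procedure can cut a run short. A semidefinite program has no such procedure in general, so the asymptotic rate matters more.

Let $X$ and $S$ now be positive definite $n\times n$ matrices, feasible for a dual pair of semidefinite programs, and let
$$G(X,S)=q\log\mathrm{tr}(XS)-\log\det X-\log\det S .$$
The gap is $\mathrm{tr}(XS)$, the central path satisfies $X(\mu)S(\mu)=\mu I$, and $\Psi$ is $\Lambda$ applied to the eigenvalues of $XS$.

**Theorem 5.** *Suppose that there is a strictly complementary optimal pair, with $\mathrm{rank}\,X^*=r$, $\mathrm{rank}\,S^*=n-r$ and $0<r<n$. Put $h=r(n-r)/n$. Every run of exact line searches that reaches $\epsilon$ satisfies*
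$$K\ge(2h/\nu-1)T-C,$$
*where $C$ depends only on the program, the start and $q$. Algorithm $\mathcal B$ takes at most $(2h/\nu+1+o(1))T$ steps as $\epsilon\to0$.*

**Proof.** For positive definite $X$ and $Y$, let $z(X,Y)$ list the logarithms of the eigenvalues of $Y^{-1}X$ in decreasing order. Use it in place of the coordinatewise logarithm of a quotient. The proofs of Propositions 3(a) and 4 involve only sums and products of quotients. These become traces and determinants, so both propositions remain valid. Three other points need an argument.

*Chains.* The vector $z(X,Y)$ is twice the vector of log singular values of $Y^{-1/2}X^{1/2}$. Horn's inequality [5] states that the log singular values of a product of invertible matrices are majorized by the sum of the decreasingly ordered log singular values of the factors. Hence $v=z(X(\mu_0),X(\mu))$ is majorized by the sum $z^1+\dots+z^k$ over the primal chain. Since $M$ is convex and invariant under permutations, $kM(v/k)\le\sum_iM(z^i)$. This is all that Proposition 2(c) needs. The dual chain is treated in the same way, with a rearrangement of $\tau e-v$ in place of $v$. So Theorem 2 holds.

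*Separation.* Choose an orthonormal basis in which $X^*$ and $S^*$ are supported on complementary diagonal blocks $B$ and $N$. From $\mathrm{tr}(S^*X(\mu))\le n\mu$ we get $\log\det X(\mu)_{NN}\le|N|\log\mu+O(1)$. By the Courant–Fischer theorem, the sum of the $|N|$ largest entries of $v$ is at least
$$\log\det X(\mu_0)_{NN}-\log\det X(\mu)_{NN}\ \ge\ |N|\tau-O(1).$$
The same argument for $S$ shows that the sum of the $|B|$ smallest entries of $v$ is at most $O(1)$. Applying (7) to these two groups gives Proposition 5 with some constant $\kappa\ge0$. The lower bound follows as in Theorem 3.

*Limits.* The central path converges to a maximally complementary pair [9], which here is strictly complementary. Take it as $(X^*,S^*)$. Since $(S^{-1})_{NN}\succeq(S_{NN})^{-1}$,
$$p(\mu)/\mu=\mathrm{tr}(S^*S(\mu)^{-1})\ \ge\ \mathrm{tr}\big(S^*_{NN}(S(\mu)_{NN})^{-1}\big)\to|N| .$$
Likewise $\liminf d(\mu)/\mu\ge|B|$. The two ratios add up to $n$, so they converge to $|N|$ and $|B|$. The proofs of Proposition 6 and Theorem 4 now apply, with the eigenvalues of $XS$ in place of the products $x_js_j$. □

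## 7 Reflections

Bertsimas and Luo offered two explanations for the factor $\sqrt n$: a mismatch between norms and, more fundamentally, the logarithmic potential. For separate steps our results support the second. Theorem 3 allows every direction and every test for choosing between a primal and a dual step, so changing the norm cannot help as long as the steps remain dissipative.

The factor is better read as $n/(q-n)$. When $|B|$ and $|N|$ are both proportional to $n$, the best case is of order $nT/\nu$ for $\nu=o(n)$, whereas the usual worst case guarantee is of order $\nu T$. At $\nu=\sqrt n$ the two meet. On such programs, an asymptotic count of $O(T\log n)$, the behavior reported in practice, requires $q-n=\Omega(n/\log n)$.

The formula also accounts for the two examples of [3]. The first has $h=n/4$, so it stays hard under exact line searches in any directions. The second has $|N|=1$ and hence $h<1$. By Theorem 4 it is asymptotically easy for well-chosen directions, and its difficulty comes from Ye's particular dual step.

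The results have three limits.

- **The steps must be separate.** On the segment from $(x,s)$ to a strictly complementary optimal pair, $G=\nu\log t+O(1)$, where $t$ is the fraction of the segment that remains. One simultaneous search in that direction would solve the problem.
- **Overshooting must be limited in at least one of the two spaces.** We prove nothing for runs that are only required to decrease $G$.
- **The bound is vacuous for large $q$.** Theorem 3 says nothing when $q-n\ge2h$, and Theorem 4 shows that suitable directions then need only $O(T)$ steps asymptotically. A lower bound on $K/T$ that grows with $n$ in this range must use the way the directions are computed.

We do not know whether the term $3L$ in Corollary 2 can be replaced by a constant, as it can for Ye's algorithm by Corollary 1.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig (2018), "Log-barrier interior point methods are not strongly polynomial", *SIAM J. Applied Algebra and Geometry*, **2**, 140–178.

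[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh (2022), "Interior point methods are not worse than simplex", arXiv:2206.08810.

[3] D. Bertsimas and X. Luo (1993), "On the worst case complexity of potential reduction algorithms for linear programming", MIT Sloan Working Paper 3558-93.

[4] D. Bertsimas and X. Luo (1997), "On the worst case complexity of potential reduction algorithms for linear programming", *Mathematical Programming*, **77**, 321–333.

[5] R. Bhatia (1997), *Matrix Analysis*, Springer.

[6] A. Deza, E. Nematollahi and T. Terlaky (2008), "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds", *Mathematical Programming*, **113**, 1–14.

[7] R. M. Freund (1991), "Polynomial-time algorithms for linear programming based only on primal scaling and projected gradients of a potential function", *Mathematical Programming*, **51**, 203–222.

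[8] C. C. Gonzaga and M. J. Todd (1992), "An $O(\sqrt nL)$-iteration large-step primal-dual affine algorithm for linear programming", *SIAM J. Optimization*, **2**, 349–359.

[9] M. Halická, E. de Klerk and C. Roos (2002), "On the convergence of the central path in semidefinite optimization", *SIAM J. Optimization*, **12**, 1090–1099.

[10] Yu. E. Nesterov and M. J. Todd (2002), "On the Riemannian geometry defined by self-concordant barriers and interior-point methods", *Foundations of Computational Mathematics*, **2**, 333–361.

[11] M. J. D. Powell (1993), "On the number of iterations of Karmarkar's algorithm for linear programming", *Mathematical Programming*, **62**, 153–197.

[12] C. Roos, T. Terlaky and J.-Ph. Vial (2006), *Interior Point Methods for Linear Optimization*, Springer.

[13] M. J. Todd and Y. Ye (1990), "A centered projective algorithm for linear programming", *Mathematics of Operations Research*, **15**, 508–529.

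[14] M. J. Todd and Y. Ye (1996), "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms", *Annals of Operations Research*, **62**, 233–252.

[15] Y. Ye (1991), "An $O(n^3L)$ potential reduction algorithm for linear programming", *Mathematical Programming*, **50**, 239–258.

[16] Y. Ye, M. J. Todd and S. Mizuno (1994), "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm", *Mathematics of Operations Research*, **19**, 53–67.
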